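# The Probability of Losing Efficiency in Linear Multiple Objective Problems with Interval Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

We maximize a fixed positive combination of $p$ random linear criteria over a polytope of dimension $D\ge1$, and then replace the coefficients by intervals whose widths are proportional to $\delta$. Let $k=\min\{p,D\}$. Under decay and continuity assumptions on the data, the maximizer loses its efficiency with probability $(\kappa+o(1))\,\delta^p\log^{k-1}(1/\delta)$ as $\delta\to0$. The constant $\kappa$ is an explicit sum over flags of faces, and it is positive for the distribution in Bitran's experiments. When $\kappa>0$, the first linear program of Bitran's algorithm is asymptotically an exact test. For centered Gaussian criteria, equal widths and $D\ge p\ge2$, equal weights are asymptotically the least reliable; a large generic mean common to all criteria reverses the ranking. For Gaussian criteria on zero-one polytopes we also give a non-asymptotic bound that is polynomial in the number of variables for fixed $p$.

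## 1. Introduction

Let $F\subset R^n$ be a polytope of dimension $D\ge1$, for instance a bounded set $\{x:Ax=b,\ x\ge0\}$. Bitran [3] introduced the problem

$$(P):\qquad \text{Max}\{C'x: x\in F,\ |C'-C|\le\delta\Delta\},$$

where $C$ and $\Delta\ge0$ are $p$ by $n$ matrices and $\delta>0$. A point $y\in F$ *dominates* $x\in F$ if $C'(y-x)$ is nonnegative and nonzero for some admissible $C'$. The undominated points form the set $EF$. They are now usually called necessarily efficient; see Inuiguchi and Sakawa [7] and the survey [9].

To test his algorithm, Bitran drew $C$ at random, fixed weights $\lambda>0$, computed the maximizer $x^\circ$ of $\lambda Cx$, and checked whether $x^\circ\in EF$. The last column of his Table 5.1 counts the survivors. On problems of the same size, 63 points out of 100 survived with three criteria and 84 with five. He also remarked that equal weights tended to give more survivors. We ask for the law behind this column: **how likely is $x^\circ$ to lose its efficiency, and how does this depend on $p$, $F$ and $\lambda$?**

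Earlier work on (P) is mainly concerned with a given instance. Hansen, Labbé and Wendell [5] study tolerances in multiple objective programs. Hladík [6] proved that testing membership in $EF$ is co-NP-hard even at a non-degenerate extreme point. The closest probabilistic results concern the stability of a single linear objective: the isolation lemma [8], the winner gap of Beier and Vöcking [2], and Friedlander's smoothed analysis of stability radii over zero-one polytopes [4]. Applied to $\lambda C$, a winner gap estimate bounds the probability in question by $O(\delta)$, whatever the value of $p$. We know of no earlier result giving its true order for $p\ge2$.

Our main result, Proposition 3.3, concerns a fixed polytope and data satisfying assumptions (A1) and (A2) of section 3. It states that

$$\Pr(x^\circ\notin EF)=(\kappa+o(1))\,\delta^p\log^{k-1}(1/\delta),\qquad k=\min\{p,D\},$$

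with an explicit $\kappa$. Each additional criterion thus gains a full power of $\delta$. The polytope may be degenerate.

A power of a logarithm multiplied by a count of flags also occurs in the theorems of Schütt [11] on floating bodies and of Bárány and Buchta [1] on random polytopes. Our decomposition by flags is modelled on that work. The conditioning argument in the proof of Proposition 5.3 is adapted from the smoothed analysis in [2] and in Röglin and Teng [10].

Section 2 prepares the geometry and section 3 proves the asymptotic law. Section 4 applies it to Bitran's two algorithms and treats the existence of efficient points. Section 5 is devoted to Gaussian criteria, the choice of weights, and zero-one polytopes.

Inequalities and absolute values of vectors are componentwise, and $y\gneq0$ means $y\ge0$, $y\neq0$. The vector of ones is $e$, norms are Euclidean, and transposes are omitted in inner products. We normalize $\|\lambda\|=1$ and put $L=\log(1/\delta)$. For a face $G$, $V(G)$ is the linear space parallel to $G$, and $N(G)$ is the cone of objectives for which all of $G$ is optimal over $F$. A *$j$-flag* is a chain of faces $G_0\subset\dots\subset G_j$ with $\dim G_i=i$. The letter $R$ denotes constants independent of $\delta$, which may change from line to line.

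## 2. Properties of (P) at an Extreme Point

Let $x$ be an extreme point, $T$ the cone generated by $F-x$, and $u^1,u^2,\dots$ the unit vectors along the edges leaving $x$. We say that $x$ *fails the root test* if

$$\sum_l\mu_l\,(Cu^l+\delta\Delta|u^l|)\gneq0\quad\text{for some }\mu\ge0. \tag{2.1}$$

At a non-degenerate extreme point, this says that the linear program $P(x,m_1=0)$, with which the implicit enumeration in [3] starts, has positive value. The following is essentially Proposition 2.2 and Corollary 4.4 of [3].

**Proposition 2.1:** $x\notin EF$ if and only if $Cd+\delta\Delta|d|\gneq0$ for some $d\in T$. In that case $x$ fails the root test.

Proof: The vector $Cd+\delta\Delta|d|$ is the componentwise maximum of $C'd$, and one admissible $C'$ attains it. For the second statement write $d=\sum\mu_lu^l$ with $\mu\ge0$ and use $|d|\le\sum\mu_l|u^l|$. ▨

**Proposition 2.2:**

a) If $y\in R^p$, $\beta\ge0$, $y\ge-\beta e$ and $\lambda y\le0$, then $\|y\|\le2\sqrt p\,\beta/\min_i\lambda_i$.

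b) In $R^q$, the sum of a ball of radius $\rho$ and segments $[-a^j,a^j]$ has volume at most $4^q\sum_{|I|\le q}\rho^{q-|I|}\prod_{j\in I}\|a^j\|$.

Proof: a) The vector $y+\beta e$ is nonnegative and $\lambda(y+\beta e)\le\beta\sqrt p$, so its norm is at most $\beta\sqrt p/\min_i\lambda_i$. Add $\|\beta e\|$.

b) Enlarge the ball to a cube. The resulting zonotope has volume $2^q$ times the sum of the absolute determinants of $q$ of its generators. Apply Hadamard's inequality. ▨

We next introduce coordinates adapted to a flag. Let $V=V(F)$. For each proper face $G$, choose a vector in the relative interior of $N(G)\cap V$. Given a $D$-flag $G_0\subset\dots\subset G_D$, let $-b^j$ be the vector chosen for $G_{j-1}$. The cones

$$V^\perp-\text{cone}(b^1,\dots,b^D)$$

form the barycentric subdivision of the normal fan, so they cover $R^n$ and overlap in null sets. Likewise, the cones $V^\perp-\text{cone}(b^{k+1},\dots,b^D)$, for the $D$-flags extending a given $k$-flag, subdivide $N(G_k)$.

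Fix a $D$-flag, and let $G_0=\{x\}$. Let $T_j$ be the cone generated by $G_j-x$, and let $u$ be the unit vector of $T_1$. The functional $b^j$ is nonnegative on $T$ and vanishes there exactly on $T_{j-1}$. Hence $V$ has a basis $v^1,\dots,v^D$ dual to $b^1,\dots,b^D$, and $v^1,\dots,v^j$ span $V(G_j)$. Rescale the $b^j$ so that $v^j$ is at distance one from $V(G_{j-1})$. Then $v^1=u$. For $d\in V$ write $d=\sum t_jv^j$, where $t_j=b^jd$.

**Proposition 2.3:** There is a constant $K$ such that

a) every $d\in T$ satisfies $0\le t_{j+1}\le Kt_j$ for all $j<D$, and

b) every $d\in V$ with $t_1\ge0$ and $0\le t_{j+1}\le t_j/K$ for all $j<D$ lies in $T$.

Proof: a) It suffices to check the finitely many $u^l$. For them, $b^ju^l=0$ implies $b^{j+1}u^l=0$.

b) Pick $r^j\in T_j\setminus T_{j-1}$. Its first $j$ coordinates are positive and the others vanish; scale it so that the $j$th is one. Let $K-1$ exceed all coordinates of all $r^j$. If $d=\sum\beta_jr^j$, then $\beta_j=t_j-\sum_{l>j}\beta_lr^l_j$. Since $\sum_{l>j}t_l\le t_j/(K-1)$, downward induction gives $0\le\beta_j\le t_j$. ▨

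We describe a matrix $C$ by its restriction $C^\perp$ to $V^\perp$ and by the vectors

$$c^j=Cv^j=z^j-\alpha_j\lambda,\qquad z^j\perp\lambda,\qquad j=1,\dots,D.$$

Then $\lambda C$ lies in the cone of the flag exactly when all $\alpha_j\ge0$. The basis $v^j$ comes from an orthonormal basis by a triangular change with unit diagonal. These coordinates therefore preserve volume, both on the space of all matrices and on the invariant subspace $\{c^1=0,\ \alpha_2=\dots=\alpha_k=0\}$.

## 3. The General Case

Let $C$ have density $f$, so that $x^\circ$ is almost surely unique. The matrix $\Delta$ may depend on $C$, which allows relative errors.

For a $k$-flag whose edge $G_1$ has unit direction $u$, define the polyhedral cone

$$\Lambda=\{C: Cu=0,\ \lambda C\in N(G_k)\}.$$

It has codimension $p+k-1$, and we give it its Euclidean volume. A matrix $C\in\Lambda$ maps $V(G_k)\cap u^\perp$ into $\lambda^\perp$. Let $J(C)$ be the factor by which this map multiplies $(k-1)$-dimensional volume, with $J=1$ if $k=1$. Since $k\le p$, the polynomial $J^2$ is not identically zero, so $J>0$ almost everywhere on $\Lambda$.

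When $J(C)>0$, let $E$ be the image of this map and let $\text{pr}$ be the orthogonal projection of $R^p$ onto $E^\perp$. Put

$$S=\{y\in R^p: y\ge-\Delta|u|,\ \lambda y\le0\},\qquad 
\Psi(C)=\frac{J(C)}{(k-1)!}\int_{\text{pr}\,S}(-\lambda y)^{k-1}dy,$$

and

$$\kappa=\frac1{(k-1)!}\sum_{k\text{-flags}}\ \int_\Lambda f(C)\,\Psi(C)\,dC. \tag{3.1}$$

In the usual case $D\ge p$, the set $\text{pr}\,S$ is a segment parallel to $\lambda$, and

$$\Psi(C)=J(C)\,(\lambda\Delta|u|)^p/p!. \tag{3.2}$$

The assumptions are as follows.

**(A1)** $f(C)\le R\exp(-\|C\|/R)$, and $\Delta$ is a bounded continuous function of $C$.

**(A2)** For every $k$-flag, almost every point of $\Lambda$ is a point of continuity of $f$.

Assume (A1), fix a $D$-flag with first face $\{x\}$, and use the coordinates of section 2. Let $\xi=(c^2,\dots,c^D,C^\perp)$, with $\alpha_2,\dots,\alpha_D\ge0$. Define $W(\xi)$ as $\delta^{-p}$ times the integral of $f$ over those $c^1$ for which $\alpha_1\ge0$ and $x\notin EF$. Define $W'(\xi)$ in the same way for failure of the root test. By Proposition 2.1, $W\le W'$. For $I\subseteq\{2,\dots,D\}$ put

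$$\omega_I=\prod_{j\in I}\frac1{\delta+\alpha_j},\qquad \Omega=\sum_{|I|\le k-1}\omega_I .$$

**Proposition 3.1:** $W'(\xi)\le R\exp(-\|\xi\|/R)\,\Omega$.

Proof: Suppose that $\alpha_1\ge0$ and $\mu$ satisfies (2.1). Put $d=\sum\mu_lu^l$ and $\nu=\sum\mu_l|u^l|$, and scale $\mu$ so that $t_1=1$. Since every $b^1u^l$ is positive, $\mu$, $\nu$ and the $t_j$ are bounded. We have $Cd+\delta\Delta\nu\ge0$ and $\lambda Cd\le0$. Proposition 2.2a) gives $\|Cd\|\le R\delta$, and hence

$$\Big\|c^1+\sum_{j\ge2}t_jc^j\Big\|\le R\delta,\qquad 
\alpha_1+\sum_{j\ge2}t_j\alpha_j\le R\delta,\qquad 
0\le t_j\le\frac{R\delta}{\delta+\alpha_j}. \tag{3.3}$$

Thus $\alpha_1\in[0,R\delta]$. Also, $z^1$ lies in the sum of a ball of radius $R\delta$ in $\lambda^\perp$ and the segments with endpoints $\pm R\delta z^j/(\delta+\alpha_j)$. By Proposition 2.2b) with $q=p-1$, the vectors $c^1$ in question have volume at most

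$$R\delta^p\sum_{|I|\le k-1}\omega_I\prod_{j\in I}\|z^j\|.$$

Multiply by the bound on $f$ in (A1), and absorb the polynomial factors in the exponential. ▨

The next proposition identifies the configurations that matter. The weighted objective must be almost flat along the edge $G_1$, and progressively less flat along $G_2,\dots,G_k$.

**Proposition 3.2:** Let $|I|=k-1$. Put $\alpha_j=\delta^{s_j}$ for $j\in I$, where the $s_j\in(0,1)$ are fixed and distinct. Fix the other coordinates of $\xi$, with $\alpha_j>0$ for $j\notin I$ and with the $z^j$, $j\in I$, linearly independent. Let $C^\circ$ be the matrix obtained by setting $c^1=0$ and $\alpha_j=0$ for $j\in I$. Consider the condition

$$I=\{2,\dots,k\}\quad\text{and}\quad s_2>\dots>s_k. \tag{3.4}$$

If (3.4) holds and $f$ is continuous at $C^\circ$, then $W/\Omega$ and $W'/\Omega$ tend to $f(C^\circ)\Psi(C^\circ)$ as $\delta\to0$. If (3.4) fails, both tend to zero.

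Proof: Every other index set in $\Omega$ omits an element of $I$, so $\Omega\sim\prod_{j\in I}\alpha_j^{-1}$. Let $E$ be the span of the $z^j$, $j\in I$, and let $J^\circ$ be the volume of their parallelepiped. Let $\text{pr}$ project onto $E^\perp$, and put $\Delta^\circ=\Delta(C^\circ)$. Substitute

$$c^1=\delta\Big(y-\sum_{j\in I}\frac{\theta_j}{\alpha_j}c^j\Big),\qquad y\in E^\perp,\quad\theta\in R^I .$$

Since $\lambda\in E^\perp$, the Jacobian is $\delta^pJ^\circ/\prod_{j\in I}\alpha_j$. The condition $\alpha_1\ge0$ becomes $\lambda y+\sum\theta_j\le0$. On bounded sets of $(y,\theta)$ we have $C\to C^\circ$.

For a direction with $t_1=1$, put $\eta_j=\alpha_jt_j/\delta$ for $j\in I$. Then

$$\frac{Cd}\delta=y+\sum_{j\in I}\frac{\eta_j-\theta_j}{\alpha_j}\,c^j+\sum_{j\notin I,\ j\ge2}\frac{t_j}\delta\,c^j. \tag{3.5}$$

We compare the two domains of integration with the convex set

$$Y=\Big\{(y,\theta):\ \theta\ge0,\ \ \lambda y+\sum\theta_j\le0,\ \ y\in\text{pr}(R^p_+-\Delta^\circ|u|)\Big\}.$$

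*Boundedness.* Suppose that the root test fails, and take $d,\nu$ as in the preceding proof. By (3.3), the left side of (3.5), its last sum, and the $\eta_j$ are bounded. The component of (3.5) in $E$ then gives

$$\eta_j-\theta_j=O(\alpha_j).$$

Consequently $\theta$ and $y$ lie in a bounded set independent of $\delta$.

*Necessity.* Suppose that a fixed $(y,\theta)$ belongs to the domain of $W'$ along a sequence $\delta\to0$. Then $\theta=\lim\eta\ge0$. By (3.3), $t_j\to0$ for $j\ge2$. Since $b^2u^l>0$ for every edge direction other than $u$, it follows that $\nu\to|u|$.

Apply $\text{pr}$ to (3.5). The first sum becomes $-\sum(\eta_j-\theta_j)\lambda$, which tends to zero. The last sum is empty if $k=D$. Otherwise $k=p$ and $E=\lambda^\perp$, so each $\text{pr}\,c^j=-\alpha_j\lambda$ lies in $-\text{pr}\,R^p_+$. The cone $\text{pr}\,R^p_+$ is closed. Hence $Cd/\delta+\Delta\nu\ge0$ gives in the limit

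$$y+\text{pr}(\Delta^\circ|u|)\in\text{pr}\,R^p_+,$$

so that $(y,\theta)\in Y$.

If in addition $\theta>0$, then $t_j$ has exact order $\delta^{1-s_j}$ for $j\in I$, while $t_j=O(\delta)$ for the other $j\ge2$. Proposition 2.3a) then forces (3.4). So when (3.4) fails, almost every $(y,\theta)$ eventually leaves the domain, and bounded convergence gives the limit zero.

*Sufficiency.* Assume (3.4), and let $(y,\theta)$ be interior to $Y$. The interior of $\text{pr}\,R^p_+$ is the image of the open orthant. Hence there are numbers $\zeta_j$ with

$$y+\sum_{j\in I}\zeta_jz^j+\Delta^\circ|u|>0 .$$

Choose $t_1=1$, $\eta_j=\theta_j+\alpha_j\zeta_j$ for $j\in I$, and $t_j=0$ for $j>k$. For small $\delta$ the numbers $t_1,\dots,t_k$ are positive, and $t_{j+1}/t_j\to0$ for $j<k$. Thus $d\to u$, and $d\in T$ by Proposition 2.3b). By (3.5), $Cd/\delta+\Delta|d|$ tends to the positive vector above. Therefore $x\notin EF$ for all small $\delta$.

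The boundary of $Y$ is a null set. Under (3.4), bounded convergence therefore gives the limit $f(C^\circ)J^\circ\,\text{vol}\,Y$ for both ratios.

Here $C^\circ\in\Lambda$. The components of $v^2,\dots,v^k$ orthogonal to $u$ span a parallelepiped of volume one, so $J^\circ=J(C^\circ)$. Since $\text{pr}$ preserves $\lambda y$, the vectors $y$ occurring in $Y$ form $\text{pr}\,S$. Integrating first over $\theta$ gives $J^\circ\,\text{vol}\,Y=\Psi(C^\circ)$. ▨

**Proposition 3.3:** Fix $F$, $\lambda$ and the distribution of the data, and let $\delta\to0$. Under (A1) and (A2), $\kappa$ is finite, and each of the events "$x^\circ\notin EF$" and "$x^\circ$ fails the root test" has probability

$$(\kappa+o(1))\,\delta^pL^{k-1}.$$

Under (A1) alone, both probabilities are $O(\delta^pL^{k-1})$.

Proof: The first probability is the sum, over the $D$-flags, of

$$\delta^p\int W\,d\xi=\delta^p\sum_{|I|\le k-1}\int\frac W\Omega\,\omega_I\,d\xi .$$

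The second is the same with $W'$, and what follows applies to both. By Proposition 3.1, the integral indexed by $I$ is $O(L^{|I|})$. This proves the last statement.

Let $|I|=k-1$. The region where some $\alpha_j$, $j\in I$, lies outside $(\delta,1)$ contributes $O(L^{k-2})$. In the remaining region substitute $\alpha_j=\delta^{s_j}$, so that

$$\frac{d\alpha_j}{\delta+\alpha_j}=L\,\frac{\alpha_j}{\delta+\alpha_j}\,ds_j,\qquad 0<s_j<1.$$

The fraction on the right is at most one and tends to one. After division by $L^{k-1}$, Proposition 3.1 supplies an integrable majorant independent of $\delta$. Proposition 3.2 and (A2) supply the limit almost everywhere.

Only (3.4) contributes, and the decreasing vectors $s$ have volume $1/(k-1)!$. By dominated convergence, the $D$-flag contributes $1/(k-1)!$ times the finite integral of $f\Psi$ over

$$\{c^1=0,\quad \alpha_2=\dots=\alpha_k=0,\quad \alpha_j\ge0\text{ for }j>k\}.$$

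For the $D$-flags extending a given $k$-flag, these sets subdivide $\Lambda$. Summation gives (3.1). ▨

Clearly $\kappa>0$ if $f$ and all entries of $\Delta$ are positive. We now check the distribution used in [3], where the intervals run from $(2-\beta)C$ to $\beta C$, so that $\delta=\beta-1$.

**Corollary 3.4:** Let $F=\{x:Ax=b,\ x\ge0\}$ be bounded, with $D\ge1$. Let the entries of $C$ be independent and uniform on $[0,99]$, and let $\Delta=C$. Then (A1) and (A2) hold and $\kappa>0$.

Proof: Extending $\Delta$ by $\Delta_{ij}=\min\{|c_{ij}|,99\}$ gives (A1). Since $F$ is bounded, Gordan's theorem gives a positive vector $q$ in the row space of $A$. Scale it so that $q<99e$.

The matrix with all rows equal to $q$ vanishes on $V$, so it lies in every $\Lambda$. Hence no entry $c_{ij}$ is constant on $\Lambda$. The boundary of the box $[0,99]^{p\times n}$ thus meets $\Lambda$ in a null set, which gives (A2). Near the same matrix, $f$ and $\Delta$ are positive, so $\kappa>0$. ▨

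## 4. Consequences for Testing and Existence

Although the exact test is co-NP-hard [6], one linear program recognizes almost all of the rare failures.

**Corollary 4.1:** Assume (A1), (A2) and $\kappa>0$, and let $\delta\to0$.

a) Given that $x^\circ$ fails the root test, the probability that $x^\circ\notin EF$ tends to one.

b) Let $k\ge2$. Given that $x^\circ\notin EF$, with probability tending to one $x^\circ$ is not dominated by any extreme point of $F$, nor by any point of a face of dimension less than $k$ that contains $x^\circ$.

Proof: a) The two events in Proposition 3.3 are nested and have asymptotically equal probabilities.

b) Let $G$ be a face with $1\le\dim G<k$, or a segment joining two extreme points. If $x^\circ\in G$, then $x^\circ$ maximizes $\lambda Cx$ over $G$. Apply the last statement of Proposition 3.3 to the polytope $G$. The probability that $x^\circ$ lies in $G$ and is dominated within $G$ is $O(\delta^pL^{k-2})$. There are finitely many such $G$. ▨

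Part b) bears on the algorithm for nonnegative criteria in section 3 of [3]. That algorithm starts from the extreme points efficient for the identity matrix, and discards a point only when another of them dominates it. It is not correct as stated, because the dominating point supplied by Proposition 3.2 of [3] need not be extreme.

For example, take the simplex $\{x\in R^3:ex=1,\ x\ge0\}$ with exact criteria $(3,0,1)$ and $(0,3,1)$. The point $(0,0,1)$ is dominated by $(\frac12,\frac12,0)$ but by no extreme point.

In the setting of Corollary 3.4, $qx$ is constant on $F$, so the algorithm starts from all extreme points. For $k\ge2$, it then retains a dominated $x^\circ$ with conditional probability tending to one.

The next result shows that, for positive continuous densities and fixed positive widths, no way of selecting a point can improve the exponent $p$. Only the logarithm can be removed.

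**Proposition 4.2:** Under (A1), with probability $1-O(\delta^p)$ at least one of the maximizers of the $p$ individual criteria lies in $EF$. If moreover $f$ is continuous and positive, and $\Delta$ is constant with positive entries, then $\Pr(EF=\emptyset)=\Theta(\delta^p)$.

Proof: Let $x^i$ maximize the $i$th row $C_{i\cdot}$. If $C_{i\cdot}u+\delta\Delta_{i\cdot}|u|<0$ for all edge directions $u$ leaving $x^i$, then $x^i$ is the unique maximizer of the $i$th row of every admissible matrix, and $x^i\in EF$. So if no $x^i$ is in $EF$, each of the $p$ rows lies in one of finitely many slabs of width $O(\delta)$. By (A1), this has probability $O(\delta^p)$.

For the lower bound, take an edge $G$ with direction $u$. Let $U$ be a small ball about a relative interior point of $N(G)$, so that all maximizers of any objective in $U$ lie in $G$. With probability at least a constant times $\delta^p$, all rows of $C$ lie in $U$ and $|Cu|<\delta\Delta|u|$.

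Every point efficient for $C$ maximizes a convex combination of its rows, so in this event $EF\subseteq G$. But both $u$ and $-u$ satisfy $Cd+\delta\Delta|d|>0$. Hence every point of $G$ is dominated. ▨

## 5. Gaussian Criteria

The external angle $\gamma(G)$ of a face is the probability that a standard Gaussian vector of $V(G)^\perp$ lies in $N(G)$.

**Corollary 5.1:** Let $D\ge p$, let the entries of $C$ be independent standard normal variables, and let $\Delta$ be constant. Then

$$\kappa=\frac{\Gamma(p/2)}{2^{p/2}\,\pi^p\,p!\,(p-1)!}\sum_{p\text{-flags}}\gamma(G_p)\,(\lambda\Delta|u|)^p .$$

Proof: Split $C$ orthogonally into $g=\lambda C$ and its component $Z$ with values in $\lambda^\perp$. On $\Lambda$ we have $g\in N(G_p)$ and $Zu=0$, and the density factors. The integral over $g$ is $(2\pi)^{-p/2}\gamma(G_p)$.

The integral of $J$ over $Z$ is $(2\pi)^{-(p-1)/2}$ times the expected absolute determinant of a standard Gaussian matrix of order $p-1$. This expectation is a product of means of chi variables and equals $2^{(p-1)/2}\Gamma(p/2)/\sqrt\pi$. Substitute in (3.1) and (3.2). ▨

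To compare weights, let all $\Delta_{ij}=1$ and put $r(\lambda)=\sum_i\lambda_i$. Since $\|\lambda\|=1$, this quantity is largest exactly at equal weights.

**Proposition 5.2:** Let $p\ge2$ and all $\Delta_{ij}=1$. Let the entries of $C$ be independent normal variables of variance one, each row having mean $hw$, where $w\in R^n$ and $h\ge0$.

a) If $h=0$ and $D\ge p$, then $\kappa$ is a positive multiple of $r(\lambda)^p$, so equal weights maximize it.

b) If $h=0$ and $D=1$, then equal weights minimize $\kappa$.

c) Let $D\ge p$. Suppose that for no $p$-flag is the projection of $w$ on $V(G_p)$ a multiple of $u$; this holds for almost every $w$. If $r(\lambda)>r(\lambda')$, then $\kappa(\lambda)/\kappa(\lambda')\to0$ as $h\to\infty$.

Proof: a) We have $\lambda\Delta|u|=r(\lambda)\sum_j|u_j|$. Apply Corollary 5.1.

b) Here $\Lambda=\{Cu=0\}$, and $\Psi=\text{vol}\,S$ is proportional to $r(\lambda)^p/\prod\lambda_i$. Apply the inequality between the arithmetic and geometric means.

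c) Let $M$ be the matrix with all rows equal to $w$, and let $\rho$ be its distance from $\Lambda$. We have $\lambda M=rw$, and the component of $e$ in $\lambda^\perp$ has squared length $p-r^2$. The splitting used in Corollary 5.1 gives

$$\rho^2=r^2\,\text{dist}(w,N(G_p))^2+(p-r^2)(wu)^2 .$$

Since $N(G_p)\subseteq V(G_p)^\perp$, the hypothesis implies $\text{dist}(w,N(G_p))>|wu|$. So $\rho$ is strictly increasing in $r$, and so is its minimum over the flags. It remains to show that

$$\log\int_\Lambda J(C)\exp(-\|C-hM\|^2/2)\,dC=-h^2\rho^2/2+o(h^2).$$

Let $M^*$ be the point of $\Lambda$ nearest to $M$. By convexity, $\|C-hM\|^2\ge h^2\rho^2+\|C-hM^*\|^2$ on $\Lambda$. As $J$ has polynomial growth, this gives the upper bound.

For the lower bound, take $\epsilon>0$ and a ball $U$ in the relative interior of $\Lambda$ on which $J$ is bounded away from zero and $\|C-M\|\le\rho+\epsilon$. Integrate over $hU$, using the homogeneity of $J$, and let $\epsilon\to0$. ▨

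In case a), equal weights lose efficiency asymptotically about 2.8 times as often as Bitran's weights $(1,1,8)$, and about 5.7 times as often as his $(1,1,1,1,6)$. The advantage of equal weights that he observed is therefore not a general law. Part c) shows that a common mean can produce such an advantage, and his criteria did have a common mean.

The constant $\kappa$ involves all the flags of $F$, which may be exponentially many. For zero-one polytopes we can give a bound that does not depend on their number.

**Proposition 5.3:** Let all extreme points of $F$ lie in $\{0,1\}^n$, where $n\ge p$. Let the entries of $C$ be independent normal variables with means in $[-1,1]$ and standard deviation $\sigma\le1$, and let $0\le\Delta_{ij}\le1$. If

$$\epsilon=\frac{2\sqrt p\;n\,\delta}{\sigma\min_i\lambda_i}\le1,$$

then

$$\Pr(x^\circ\notin EF)\le R_p\,n^p\,(\sqrt n/\sigma)^{p-1}\,\epsilon^p\,\big(1+\log(1/\epsilon)\big)^{p-1},$$

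where $R_p$ depends only on $p$.

Proof: Divide $C$ and $\delta$ by $\sigma$. Split $C$ into $g=\lambda C$ and $Z$ as before. These are independent, and the entries of $g$ are independent with densities at most one.

Call $g(x^\circ-y)$ the gap of an extreme point $y$. Choose extreme points $y^1,\dots,y^D$ successively, taking $y^j$ of least gap $a_j$ among those for which $y^j-x^\circ$ is outside the span of the earlier differences. Then $a_1\le\dots\le a_D$. Put $a_j=\infty$ for $j>D$.

*Step 1.* We claim that, for nonempty $I\subseteq\{1,\dots,p\}$ and positive numbers $\alpha_j$,

$$\Pr(a_j\le\alpha_j\text{ for }j\in I)\le B\prod_{j\in I}\alpha_j,\qquad B=n^p2^{p(p+1)}. \tag{5.1}$$

If the event occurs, there is a set $H$ of $|I|$ coordinates on which the vectors $x^\circ-y^j$, $j\in I$, remain independent. Let $s^0$ and $s^j$ be the restrictions of $x^\circ$ and $y^j$ to $H$. Let $\phi(s)$ be the maximum of $\sum_{i\notin H}g_iy_i$ over the extreme points restricting to $s$.

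The best extreme point restricting to $s^j$ has gap between zero and $a_j$. Hence

$$0\le g_H(s^0-s^j)+\phi(s^0)-\phi(s^j)\le\alpha_j,\qquad j\in I .$$

Fix $H$ and the vectors $s^0,s^j$, and condition on the entries of $g$ outside $H$. The inequalities confine $g_H$ to a parallelepiped of volume at most $\prod\alpha_j$, because their determinant is a nonzero integer. There are at most $B$ choices of $H$ and the vectors, which proves (5.1).

*Step 2.* Condition on $g$. Orthonormalize the vectors $y^j-x^\circ$ in order, and complete them to an orthonormal basis $w^1,\dots,w^n$. The vectors $z^j=Zw^j$ are independent Gaussian vectors in $\lambda^\perp$ with identity covariance. Put

$$\tau_j=\min\{1,\max\{\epsilon,\epsilon/a_j\}\}.$$

If $x^\circ\notin EF$, Propositions 2.1 and 2.2a) give a unit vector $d=\sum_y\mu_y(y-x^\circ)$, with $\mu\ge0$, such that $\|Cd\|\le\epsilon/\sqrt n$. In particular, $\sum_y\mu_y\,g(x^\circ-y)\le\epsilon/\sqrt n$.

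A difference $y-x^\circ$ outside the span of $w^1,\dots,w^{j-1}$ has gap at least $a_j$ and length at most $\sqrt n$. So the coordinates of $d$ in this basis satisfy $\|(d_j,\dots,d_n)\|\le\epsilon/a_j$. Therefore

$$a_1\le\epsilon,\qquad \|(d_j,\dots,d_n)\|\le\tau_j,\qquad \Big\|\sum_j d_jz^j\Big\|\le\tau_p .$$

We claim that the conditional probability of $x^\circ\notin EF$ is at most

$$R_p(\sqrt n/\sigma)^{p-1}\,\tau_2\cdots\tau_p. \tag{5.2}$$

This is trivial if $p=1$ or $\tau_p>1/2$. Otherwise some $i<p$ has $\tau_i\ge|d_i|\ge1/(2\sqrt p)$. Put $X=(\sum_{j\ne i}\|z^j\|^2)^{1/2}$.

Solving for $z^i$ shows that $z^i/(2\sqrt p)$ lies in the sum of a ball of radius $\tau_p(1+X)$ and the $p-2$ segments $[-\tau_jz^j,\tau_jz^j]$, with $j<p$ and $j\neq i$. Since the $\tau_j$ are nonincreasing, Proposition 2.2b) bounds the volume of this set by

$$R_p(1+X)^{p-1}\,\tau_1\cdots\tau_p/\tau_i .$$

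The vector $z^i$ is independent of the set and has density at most one. Moreover, the expectation of $(1+X)^{p-1}$ is at most $R_p(\sqrt n/\sigma)^{p-1}$. Summing over the $i<p$ with $\tau_i\ge1/(2\sqrt p)$ proves (5.2).

*Step 3.* Write

$$\tau_j=\epsilon+\epsilon\int_\epsilon^1\mathbf 1[a_j\le\alpha]\,\frac{d\alpha}{\alpha^2}.$$

Expand $\mathbf 1[a_1\le\epsilon]\,\tau_2\cdots\tau_p$ and apply (5.1) to each term. Its expectation is at most

$$B\epsilon^p\sum_{I\subseteq\{2,\dots,p\}}\log^{|I|}(1/\epsilon)=B\epsilon^p\big(1+\log(1/\epsilon)\big)^{p-1}.$$

Combining this with (5.2) completes the proof. ▨

When $D\ge p$ and $\Delta$ is constant and positive, Proposition 3.3 shows that the dependence on $\delta$ in this bound is best possible, including the power of the logarithm.

### Conclusions and Topics for Further Research

Under (A1) and (A2), we have determined the leading term of the probability that a weighted-sum solution of (P) loses its efficiency. When $\kappa>0$ and $k\ge2$, the typical loss is invisible along the edges of $F$ and in comparisons between extreme points. The first linear program of Bitran's enumeration nevertheless identifies it with asymptotically negligible error.

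The law holds for a fixed polytope as $\delta\to0$. We have not estimated its error term, so it does not predict the entries of Bitran's table at $\delta=0.05$ or $0.10$. Three questions remain open: the behavior when $\delta$ is fixed and the random constraint matrix grows, the best power of $n$ in Proposition 5.3, and the best weights when $1<D<p$.

## References

1. Bárány, I. and Buchta, C., "Random Polytopes in a Convex Polytope, Independence of Shape, and Concentration of Vertices", *Mathematische Annalen*, Vol. 297 (1993), pp. 467–497.

2. Beier, R. and Vöcking, B., "Typical Properties of Winners and Losers in Discrete Optimization", *SIAM Journal on Computing*, Vol. 35 (2006), pp. 855–881.

3. Bitran, G. R., "Linear Multiple Objective Problems with Interval Coefficients", Technical Report No. 167, Operations Research Center, M.I.T., August 1979; *Management Science*, Vol. 26 (1980), pp. 694–706. Numbering refers to the report.

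4. Friedlander, M. P., "Smoothed Analysis of Stability Radii over 0/1 Polytopes", arXiv:2611.01584, 2026.

5. Hansen, P., Labbé, M., and Wendell, R. E., "Sensitivity Analysis in Multiple Objective Linear Programming: The Tolerance Approach", *European Journal of Operational Research*, Vol. 38 (1989), pp. 63–69.

6. Hladík, M., "Complexity of Necessary Efficiency in Interval Linear Programming and Multiobjective Linear Programming", *Optimization Letters*, Vol. 6 (2012), pp. 893–899.

7. Inuiguchi, M. and Sakawa, M., "Possible and Necessary Efficiency in Possibilistic Multiobjective Linear Programming Problems and Possible Efficiency Test", *Fuzzy Sets and Systems*, Vol. 78 (1996), pp. 231–241.

8. Mulmuley, K., Vazirani, U. V., and Vazirani, V. V., "Matching Is as Easy as Matrix Inversion", *Combinatorica*, Vol. 7 (1987), pp. 105–113.

9. Oliveira, C. and Antunes, C. H., "Multiple Objective Linear Programming Models with Interval Coefficients – An Illustrated Overview", *European Journal of Operational Research*, Vol. 181 (2007), pp. 1434–1463.

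10. Röglin, H. and Teng, S.-H., "Smoothed Analysis of Multiobjective Optimization", *Proceedings of the 50th IEEE Symposium on Foundations of Computer Science*, 2009, pp. 681–690.

11. Schütt, C., "The Convex Floating Body and Polyhedral Approximation", *Israel Journal of Mathematics*, Vol. 73 (1991), pp. 65–77.
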